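\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\loss}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\sd}{\mathsf d}
\newcommand{\sx}{\mathsf x}

\title{Normalization Makes Wide Barlow Twins Networks\\ Perform Kernel PCA}
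\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks trained under the Barlow Twins loss are believed to perform kernel PCA. The existing evidence concerns a simplified loss without batch normalization, and needs an initialization that is vanishingly small or already aligned with the answer. In this paper, we study the original normalized loss from standard Gaussian initialization, with augmentations drawn from a compact group. Under a growth condition on an effective dimension of the neural tangent kernel (NTK), we prove that gradient flow at infinite width almost surely reaches zero loss, and that the centered outputs converge, up to one common scale factor, to the top kernel principal components of the augmentation-averaged NTK. Each output finds an individual component with the correct relative variance, although any uncorrelated invariant features minimize the loss. The condition holds for two-layer tanh and ReLU networks on generic images with random translations. The cause is a conservation law, which transfers the infinite RKHS norm of the random initial function to the leading invariant modes. We also prove a converse: if this norm is finite, the leading components are almost surely not recovered.
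\end{abstract}

\section{INTRODUCTION}

Self-supervised learning (SSL) trains an encoder to give similar representations to two augmented views of an unlabeled sample. Barlow Twins \citep{zbontar} does so by standardizing each output coordinate over the batch and driving the cross-correlation matrix of the two views to the identity. The loss alone says little about what is learned. If views of different samples never coincide, then arbitrary uncorrelated codes assigned to the samples have zero loss \citep[cf.][]{saunshi}. Any useful structure must come from the training dynamics.

The leading proposal, due to \citet{simon}, is that wide networks select the solution given by kernel PCA \citep{scholkopf} for the neural tangent kernel \citep{jacot}. \citet{fleissner} supplied one half of the argument by proving that the NTK stays constant during training. They left open whether gradient flow actually approaches the spectral solution. Both works remove the standardization from the loss, and the proposed mechanism is growth from a tiny initialization. That mechanism is unavailable for the original loss, which is scale invariant: shrinking the initial function only reparametrizes time. A wide network starts from a Gaussian process sample, and one would expect this sample to leave a permanent trace, as it does in supervised lazy training.

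In this paper, we show that the normalized loss erases this trace. For augmentations from a compact group, and under a condition on the spectrum of the NTK, its gradient flow converges almost surely to kernel PCA. The conclusion is stronger than the one conjectured for the simplified loss. There, the embedding is whitened and determined up to an arbitrary rotation. Here, each output converges to a single principal component score, and only the signs and the order remain random.

The reason is that scale invariance conserves the squared RKHS norm of each output, in a renormalized sense. The part of the initial function that is not invariant to the augmentations has finite variance but, in typical cases, infinite RKHS norm. Training removes this part, so the invariant part has to absorb an unbounded amount of norm. It grows by a power iteration, and next to its eventual size every initialization is small.

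We review earlier work in Section \ref{sec:related} and fix notation in Section \ref{sec:setup}. Section \ref{sec:main} states the main result and its converse. Section \ref{sec:sketch} treats one-dimensional embeddings and outlines the general argument. Section \ref{sec:impl} verifies the assumptions for tanh and ReLU networks and passes to finite width. Complete proofs are in the appendix.

\section{RELATED WORK}\label{sec:related}

Minimizers of SSL losses have been connected to spectral methods by \citet{haochen}, \citet{balestriero} and \citet{cabannes}, and the normalized Barlow Twins loss has been connected to canonical correlation analysis by \citet{chapman}. These results describe optima, possibly under an explicit regularizer. They do not say which of many optima is selected by training.

The dynamics of Barlow Twins have been studied for the unnormalized loss. \citet{simon} solve them from an initialization aligned with the top eigenvectors, and give an informal derivation for small generic initialization. \citet{agrawal} consider a weak redundancy penalty, again from small initialization. Closest to our work is \citet{fleissner}, who prove constancy of the NTK for the unnormalized loss when its initial value is below one. \citet{anil} relate wide contrastive models to PCA under an explicit orthogonality constraint. See \citet{esser} for a survey. We are not aware of a previous result that identifies the limit of gradient flow for the normalized loss.

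It is well known that scale invariance conserves the weight norm under gradient flow \citep[see][]{arora}. In supervised problems, \citet{chou} show that weight normalization can substitute for a small initialization, and \citet{cao} study the implicit bias of batch normalization. Individual principal components are usually obtained by breaking the symmetry between outputs by hand \citep{bao}. In our setting all outputs are treated alike.

Our proofs borrow the analysis of frame potentials from \citet{benedetto}, the weighted trace function of \citet{brockett}, and the limit set theorem of \citet{benaim}. The usual argument for avoiding saddles \citep{lee} does not apply directly, since our saddles lie at infinity and form continua. We replace it with a volume argument in the spirit of \citet{bowen}.

\section{FORMAL SETUP}\label{sec:setup}

Let $G$ be a compact group of orthogonal transformations of $\R^d$, a standard model of data augmentation \citep{chen}. The samples $x_1,\dots,x_N$ are unit vectors in distinct orbits. A positive pair is $(x,x^+)=(gx_n,g'x_n)$, where $n$ is uniform on $[N]$ and $g,g'$ are independent and Haar distributed. Thus the dataset is finite, and we average over fresh augmentations. Let $\nu$ be the law of $x$. For $f:\R^d\to\R^K$, the Barlow Twins loss is
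\begin{equation}\label{eq:loss}
\loss(f)=\sum_k(1-C_{kk})^2+\lambda\sum_{k\ne l}C_{kl}^2,\qquad
C_{kl}=\frac{\operatorname{Cov}(f_k(x),f_l(x^+))}{\sigma_k\sigma_l},\qquad \sigma_k^2=\operatorname{Var}f_k(x).
\end{equation}
Throughout, $K<N$ and $0<\lambda<1$. \citet{zbontar} use $\lambda=0.005$.

We consider networks $f(x)=M^{-1/2}\sum_{m=1}^Mb_m\phi(v_m^\top x)$ whose weights $\theta=(b_m,v_m)_m$ are initialized as independent standard Gaussians and follow $\dot\theta=-\frac14\nabla_\theta\loss$. The factor $\frac14$ only fixes the unit of time. The covariance kernel and the NTK are
\begin{equation}\label{eq:kernels}
\Sigma(x,x')=\sum_{m\ge0}a_m(x^\top x')^m,\qquad \Theta(x,x')=\sum_{m\ge0}(m+1)a_m(x^\top x')^m,
\end{equation}
where $a_m$ are the squared Hermite coefficients of $\phi$. We use the same letters for the integral operators on $L^2(\nu)$. At infinite width, training is described by the \emph{kernel flow}
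\begin{equation}\label{eq:flow}
\dot f_k=-\tfrac14\Theta\nabla_{f_k}\loss,\qquad f_1(0),\dots,f_K(0)\text{ independent centered Gaussian with covariance }\Sigma .
\end{equation}
We return to finite width in Section \ref{sec:impl}. Until then, $\Sigma$ and $\Theta$ may be any continuous positive semi-definite kernels that are unchanged under $(x,x')\mapsto(gx,gx')$ and satisfy the following.

\begin{assumption}\label{ass}\textbf{(Standing assumptions)}
The operator $\Sigma$ is positive definite on the $G$-invariant functions in $L^2(\nu)$ and nonzero on their orthogonal complement. Moreover, $c\Theta^2\preceq\Sigma\preceq\Theta$ for some $c>0$.
\end{assumption}

The operator inequalities hold for \eqref{eq:kernels} whenever $\phi,\phi',\phi''$ are bounded (Appendix \ref{app:examples}).

Let $\Lambda$ be the compression of $\Theta$ to the invariant functions of mean zero. Equivalently, $N\Lambda$ is the centered Gram matrix of the averaged kernel $\int\Theta(x_i,gx_j)\,dg$. Denote its eigenvalues by $\mu_1\ge\dots\ge\mu_{N-1}>0$ and its orthonormal eigenfunctions by $\varphi_j$. Kernel PCA returns the scores $(\sqrt{\mu_k}\varphi_k)_{k\le K}$. We write $\cP\subset L^2(\nu)^K$ for the set of all such tuples, over all choices of eigenfunctions and all orderings of the $K$ coordinates. Given $f$, we write $\hat f$ for the positive scalar multiple of $f-\E_\nu f$ with $\sum_k\|\hat f_k\|^2=\mu_1+\dots+\mu_K$.

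\begin{definition}\textbf{(Rough initialization)}
Let $\cN(\epsilon)=\tr\big(\Sigma(\Theta+\epsilon)^{-1}\big)$. The initialization is \emph{rough} if $\cN(\epsilon)\to\infty$ as $\epsilon\to0$. We call $\cN$ \emph{slowly varying} if $\cN(\epsilon/2)/\cN(\epsilon)\to1$.
\end{definition}

For $\Sigma=\Theta$, this is the usual effective dimension. Roughness says that the initial function almost surely lies outside the RKHS of the NTK on the support of $\nu$ \citep{lukic}.

\section{MAIN RESULT}\label{sec:main}

We first show that training succeeds, whatever the initial value of the loss.

\begin{theorem}\label{thm:loss}\textbf{(Convergence of the loss)}
If the initialization is rough, then almost surely the kernel flow satisfies $\loss(t)\to0$ and $\sigma_k(t)\to\infty$ for all $k$.
\end{theorem}

The proof is in Appendix \ref{app:loss}. Every tuple of uncorrelated nonconstant invariant functions has zero loss. Our main result determines which one is selected.

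\begin{theorem}\label{thm:main}\textbf{(Convergence to kernel PCA)}
If the initialization is rough and $\cN$ is slowly varying, then almost surely $\dist(\hat f(t),\cP)\to0$ in $L^2(\nu)^K$. In particular, if $\mu_1,\dots,\mu_K$ are simple eigenvalues, there are a permutation $\pi$ of $[K]$ and signs such that
\[
\hat f_k(t)\longrightarrow\pm\sqrt{\mu_{\pi(k)}}\,\varphi_{\pi(k)}\qquad\text{for all }k\in[K].
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. By symmetry, the signed permutation is uniformly distributed. Without roughness, even the principal subspace is missed.

\begin{theorem}\label{thm:converse}\textbf{(Roughness is necessary)}
Suppose $\cN$ is bounded and $\mu_{N-1}<\mu_K$. Then almost surely the standardized outputs $((f_k-\E_\nu f_k)/\sigma_k)_k$ stay bounded away from all orthonormal $K$-tuples in $\operatorname{span}\{\varphi_j:\mu_j\ge\mu_K\}$.
\end{theorem}

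The proof is in Appendix \ref{app:converse}. This case includes every finite group $G$.

All three results rest on an exact reduction to finitely many variables. Write $f_k=\E_\nu f_k+p_k+q_k$, where $p_k$ is invariant with mean zero and $q_k$ is orthogonal to all invariant functions. We identify $p_k$ with a vector in $\R^{N-1}$ and set
\[
w_k=\Lambda^{-1/2}p_k,\qquad e_k=1-C_{kk},\qquad \loss_k=e_k^2+\lambda\sum_{l\ne k}C_{kl}^2,
\]
\[
h_k(s)=\|e^{-s\Theta}q_k(0)\|^2,\qquad n_k(s)=2\int_0^sh_k .
\]
Let $W$ be the matrix with columns $w_k$.

\begin{lemma}\label{lem:ode}\textbf{(Time evolution and conservation law)}
Almost surely, the kernel flow exists for all time. It satisfies $q_k(t)=e^{-s_k(t)\Theta}q_k(0)$, where $s_k(0)=0$ and
\begin{equation}\label{eq:ode}
\dot W=\Lambda WA,\qquad \dot s_k=\frac{e_k-\loss_k}{\sigma_k^2},\qquad A_{kk}=\frac{\loss_k}{\sigma_k^2},\qquad A_{kl}=-\frac{\lambda C_{kl}}{\sigma_k\sigma_l}\quad(k\ne l).
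\end{equation}
Here $\sigma_k^2=|p_k|^2+h_k(s_k)$ and $e_k=h_k(s_k)/\sigma_k^2$. The quantities $\gamma_k=|w_k|^2-n_k(s_k)$ are constant in time.
\end{lemma}

The proof is in Appendix \ref{app:ode}. The number $n_k(s_k)$ is the squared RKHS norm that has been removed from $q_k$.

\begin{remark}\textbf{(The role of normalization)}
The unnormalized cross-moment $\E f(x)f(x^+)^\top$ does not depend on $q$. In our setting, the simplified loss therefore leaves $q$ at its initial value forever.
\end{remark}

\section{PROOF SKETCH, STARTING FROM ONE DIMENSION}\label{sec:sketch}

For $K=1$, the matrix $A$ is a positive scalar, so
\[
w(t)=e^{a(t)\Lambda}w(0),\qquad a(t)=\int_0^tA,\qquad |w(t)|^2=|w(0)|^2+n(s(t)).
\]
Moreover, $\dot s=e(1-e)/\sigma^2$ is bounded below by a positive constant as long as $s$ is bounded, so $s\to\infty$. Hence $a\to\infty$ exactly when $n(\infty)=\infty$, which is almost surely equivalent to roughness (Lemma \ref{lem:profile}). In that case $w$ aligns with the top eigenspace of $\Lambda$, while $q\to0$. Otherwise the power iteration stops at a finite value of $a$.

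For $K\ge2$, the matrices $A(t)$ need not commute or be positive. The proof in the appendix has four steps.
\begin{enumerate}
\item The correlations $C_{kl}$, $k\ne l$, decay much faster than the invariance errors $e_k$. The outputs are therefore nearly uncorrelated while they grow.
\item Slow variation synchronizes the outputs: $|w_k|/\rho\to1$ for a common function $\rho(t)\to\infty$.
\item In the time $\log\rho$, the matrix $X=W/\rho$ asymptotically follows gradient ascent of
\begin{equation}\label{eq:psi}
\Psi(X)=\tfrac12\sum_k\log X_k^\top\Lambda X_k\quad\text{on}\quad\cM=\{X:|X_k|=1,\ X_k^\top\Lambda X_l=0\text{ for }k\ne l\}.
\end{equation}
On $\cM$, Hadamard's inequality gives $e^{2\Psi}=\det(X^\top\Lambda X)\le\mu_1\cdots\mu_K\det(X^\top X)\le\mu_1\cdots\mu_K$. At equality, the columns span a top eigenspace and are orthogonal for both $I$ and $\Lambda$. This makes them individual eigenvectors.
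\item All other critical points of $\Psi$ are unstable, and the original flow avoids them almost surely.
\end{enumerate}

\section{IMPLICATIONS FOR NEURAL NETWORKS}\label{sec:impl}

\paragraph{Random translations.}
Let the samples be signals on a periodic $r$-dimensional grid of odd side length at least $3$, so that $r=2$ corresponds to images. The torus $G=\mathbb T^r$ acts by cyclic sub-pixel translation, which multiplies the Fourier coefficient at the centered frequency $\omega$ by $e^{i\omega\cdot g}$. Call the data \emph{generic} if no Fourier coefficient vanishes and no $x_i$ is a translate of $\pm x_j$ for $j\neq i$.

\begin{theorem}\label{thm:examples}\textbf{(Tanh and ReLU networks)}
For generic data, the tanh and ReLU kernels satisfy Assumption \ref{ass}. If $r=1$, then $\cN$ is bounded for both. For tanh with $r\ge2$, and for ReLU with $r=2$, the function $\cN$ is slowly varying and
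\[
\cN(\epsilon)\asymp(\log1/\epsilon)^{3r/2-2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:examples}. Hence these networks perform kernel PCA on generic images for all $K<N$, while Theorem \ref{thm:converse} applies to one-dimensional signals.

\paragraph{Finite width and unseen inputs.}
Like \citet{fleissner}, we stop training at the first time $T_\delta$ at which the loss is at most $\delta$.

\begin{corollary}\label{cor:width}\textbf{(Finite networks)}
Let $\phi$ be smooth with $\phi,\phi',\phi''$ bounded. Under the conditions of Theorem \ref{thm:main}, for every $\epsilon>0$ the network of width $M$ satisfies
\[
\lim_{\delta\to0}\liminf_{M\to\infty}\Prob\Big(T_\delta<\infty,\ \ \dist(\hat f(T_\delta),\cP)<\epsilon,\ \ |\theta(T_\delta)-\theta(0)|>1/\epsilon\Big)=1 .
\]
For fixed $\delta$, its NTK changes by $O(M^{-1/2})$ in probability up to time $T_\delta$.
\end{corollary}

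Thus the NTK is constant for the normalized loss at every tolerance, but the distance travelled by the weights diverges as the tolerance shrinks.

\begin{corollary}\label{cor:test}\textbf{(Unseen inputs)}
Extend $\varphi_j$ to the sphere by the kernel PCA formula $(\Theta\varphi_j-\E_\nu\Theta\varphi_j)/\mu_j$. If $f(0)$ is bounded on the sphere, as it is for tanh and ReLU, then the convergence in Theorem \ref{thm:main} is uniform on the sphere. In particular, the limit is $G$-invariant on all inputs.
\end{corollary}

Both corollaries are proven in Appendix \ref{app:cor}.

\section{DISCUSSION}

We have identified the representation that the original Barlow Twins loss selects at infinite width. Several questions remain open.

\paragraph{Other augmentations and spectra.}
The group structure makes the NTK commute with averaging over augmentations. Cropping and blurring do not have this property and are not covered. Theorem \ref{thm:loss} and the case $K=1$ do not need slow variation. We have not proven Theorem \ref{thm:main} for $K\ge2$ when $\cN$ grows like a power.

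\paragraph{Rates.}
The result is asymptotic, and convergence can be slow. For $K=1$ the angle to the top component is of order $|w|^{-(1-\mu_2/\mu_1)}$, and in Theorem \ref{thm:examples} the norm $|w|$ grows at most polylogarithmically in time. We also do not quantify the width required at a given tolerance.

\paragraph{Conclusion.}
Normalization is usually dropped from the Barlow Twins loss to simplify the analysis. From standard initialization, it is the ingredient that produces kernel PCA.

\appendix

\section{PROOFS FROM SECTION \ref{sec:main}}

We write $|\cdot|$ for Euclidean and Frobenius norms, and $A^o$ for the off-diagonal part of $A$. Positive constants $c$, and those implied by $\lesssim$ and $\asymp$, do not depend on time but may depend on the trajectory.

\subsection{Proof of Lemma \ref{lem:ode}}\label{app:ode}

Both $\Sigma$ and $\Theta$ commute with averaging over $G$. Hence $W(0)$ and $q(0)$ are independent, and $W(0)$ has a density by Assumption \ref{ass}. Almost surely, $q_k(0)$ is nonzero and orthogonal to $\ker\Theta$. So $h_k$ is positive, smooth and log-convex on $\R$, with $h_k'<0$ and $h_k(\infty)=0$.

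Given the sample, the two views are independent. Therefore $C=U^\top U$, where $U$ has columns $u_k=p_k/\sigma_k$. As a polynomial in $U$, the loss has gradient $-4UE$, where $E_{kk}=e_k$ and $E_{kl}=-\lambda C_{kl}$. Put $\beta_k=u_k^\top(UE)_k=e_k-\loss_k$. The chain rule gives
\[
-\tfrac14\nabla_{p_k}\loss=\frac{(UE)_k-\beta_ku_k}{\sigma_k},\qquad -\tfrac14\nabla_{q_k}\loss=-\frac{\beta_k}{\sigma_k^2}q_k .
\]
This yields \eqref{eq:ode}, as well as
\begin{equation}\label{eq:diss}
\dot w_k=\frac{\Lambda^{1/2}((UE)_k-\beta_ku_k)}{\sigma_k},\qquad
\frac{d}{dt}|w_k|^2=2e_k\beta_k=2h_k\dot s_k,\qquad
-\dot\loss=\sum_k\big(4|\dot w_k|^2+2|h_k'|\dot s_k^2\big).
\end{equation}
The middle identity is the conservation law.

The following bounds hold for \eqref{eq:ode} from any initial value $(W,s)$. Since $n_k(-\infty)=-\infty$, conservation bounds $s_k$ from below. If $s_k\ge s_k(0)+1$, it gives $|w_k|\gtrsim1$ and hence $\sigma_k\asymp|w_k|$. Otherwise $h_k(s_k)\gtrsim1$. Since $\dot s_k\le\sigma_k^{-2}$ and $n_k(s)=o(s)$, we obtain
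\begin{equation}\label{eq:apriori}
\sigma_k\gtrsim1,\qquad s_k\lesssim1+t,\qquad\sigma_k^2=o(t).
\end{equation}
In particular, solutions are global. Also, $e_k$ is bounded away from zero on a set of times if and only if $s_k$ is bounded there. \qed

\subsection{Two lemmas on the initialization}

We will fix $q(0)$ and study \eqref{eq:ode} from Lebesgue almost every initial value $(W,s)$. The first lemma allows us to return to $s=0$.

\begin{lemma}\label{lem:transfer}\textbf{(Removing the shift)}
Suppose that, for almost every $q=q(0)$, a Borel property holds for the initial condition $(W,(e^{-s_k\Theta}q_k)_k)$ for Lebesgue almost every $(W,s)$. Then it holds almost surely for $(W(0),q(0))$.
\end{lemma}

\begin{proof}
By Fubini's theorem there is one $s$ that works for almost every $(W,q)$. It suffices to show that $e^{-s_k\Theta}q_k$ and $q_k$ have equivalent laws. We work on the complement of the invariant functions. Since $c\Theta^2\preceq\Sigma$, we have $\Theta=\Sigma^{1/2}B$ for a bounded operator $B$. Thus $e^{-s_k\Theta}\Sigma^{1/2}=\Sigma^{1/2}R$ with $R=\exp(-s_kB\Sigma^{1/2})$. The operator $RR^*$ is invertible and $RR^*-I$ is Hilbert--Schmidt. This is the Feldman--H\'ajek criterion for equivalence of the centered Gaussian measures with covariances $\Sigma^{1/2}RR^*\Sigma^{1/2}$ and $\Sigma$.
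\end{proof}

For $s\ge0$, introduce the clock $\tau=\int_0^s1/h_k$, and let $m_k(\tau)=n_k(s)$. Then $m_k(0)=0$ and $m_k'=2h_k^2$, so $m_k$ is increasing and concave.

\begin{lemma}\label{lem:profile}\textbf{(The released norm)}
The following hold almost surely.
\begin{enumerate}
\item[(a)] $n_k(\infty)=\infty$ if the initialization is rough, and $n_k(\infty)<\infty$ otherwise.
\item[(b)] $|d\log h_k/d\log\tau|\le1$.
\item[(c)] Under the conditions of Theorem \ref{thm:main}, $n_k(s)=s^{o(1)}$ and $m_k(2\tau)\sim m_k(\tau)\sim m_l(\tau)$ as $\tau\to\infty$. In particular, $\tau m_k'/m_k\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\vartheta_i>0$ be the eigenvalues of $\Theta$ on the complement of the invariant functions, and let $\alpha_i=\Sigma_{ii}/\vartheta_i$ in this eigenbasis. Then
\[
\bar n(s):=\E n_k(s)=\sum_i\alpha_i(1-e^{-2s\vartheta_i}),\qquad \cN(1/s)=\sum_i\alpha_i\frac{s\vartheta_i}{1+s\vartheta_i}+O(1).
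\]
The two sums are comparable, which settles the bounded case. Since $\Sigma\preceq\Theta$, the variable $n_k(s)$ is a quadratic form in standard Gaussians with eigenvalues in $[0,1]$. Its variance is thus at most $2\bar n(s)$. In the rough case, apply Chebyshev's inequality and the Borel--Cantelli lemma at the points where $\bar n=i^2$. By monotonicity, $n_k(s)\sim\bar n(s)$.

(b) Log-convexity gives $h_k(s-v)\ge h_k(s)\exp(v|h_k'(s)|/h_k(s))$, so $\tau\le1/|h_k'(s)|$. Finally, $d\log h_k/d\tau=h_k'(s)$.

(c) Since $e^{-2v}-e^{-4v}\lesssim\frac{2v}{1+2v}-\frac v{1+v}$, we have $\bar n(2s)\sim\bar n(s)$. The same holds for $n_k$, and for $m_k$ because $s$ is concave in $\tau$. Now let $s\ge s'$ correspond to the same $\tau$ for the indices $k$ and $l$, respectively. Using $n_k(s)\ge sh_k(s/2)$,
\[
\frac{s^2}{2n_k(s)}\le\frac{s}{2h_k(s/2)}\le\tau\le\frac{s'}{h_l(s')},\qquad\text{so}\qquad n_l(s)-n_l(s')\le2sh_l(s')\le4\frac{s'}{s}n_k(s).
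\]
This gives $n_l(s')\sim n_k(s)$ along sequences with $s'/s\to0$. Along sequences with $s'/s$ bounded below, slow variation gives the same. The last claim follows from concavity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}\label{app:loss}

Fix $q(0)$ with $n_k(\infty)=\infty$ for all $k$. If $\loss\to0$, then $s_k\to\infty$ and $\sigma_k\to\infty$ by conservation. By Lemma \ref{lem:transfer}, it suffices to prove $\loss\to0$ from almost every $(W,s)$.

\textbf{Part 1. Critical points of $\loss(U)$.}
The equation $(UE)_k=0$ reads
\begin{equation}\label{eq:crit}
UU^\top u_k=\kappa(e_k)u_k,\qquad\kappa(e)=1+e(1-\lambda)/\lambda .
\end{equation}
At a critical point, group the columns into blocks $U_b$ according to the value $e_b$ of $e_k$. Let block $b$ have $K_b$ columns and span $V_b$. The spaces $V_b$ are mutually orthogonal, and $U_bU_b^\top=\kappa(e_b)I$ on $V_b$. Taking traces,
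\begin{equation}\label{eq:trace}
K_b(1-e_b)=\kappa(e_b)\dim V_b .
\end{equation}
So the vector $e=(e_k)_k$ takes finitely many values on critical points. So does the loss, which equals $\sum_ke_k$ because all $\beta_k$ vanish.

Let $J=\{k:e_k>0\}$ be nonempty. We claim that the Hessian in the columns indexed by $J$ has a number $r\ge1$ of negative eigenvalues that depends only on $e$. The second order term of $\loss(U+\delta)$ is
\[
\lambda|U^\top\delta+\delta^\top U|^2+4(1-\lambda)\sum_k(u_k^\top\delta_k)^2-2\tr(E\delta^\top\delta),
\]
where $E$ is block diagonal with blocks $E_b=\lambda(\kappa(e_b)I-U_b^\top U_b)$. Let $V_0$ be the orthogonal complement of all columns, and let $\delta_{ab}$ be the component in $V_a$ of the columns of $\delta$ in block $b$. The form splits into a direct sum of forms in $\delta_{bb}$, in $(\delta_{ab},\delta_{ba})$ for $a\ne b$, and in $\delta_{0b}$.

The forms in $\delta_{bb}$ are nonnegative. Indeed, $K_b$ vectors in $V_b\neq0$ with total squared norm $v$ have loss at least $K_b-2v+\big(\frac{1-\lambda}{K_b}+\frac\lambda{\dim V_b}\big)v^2$, by Cauchy--Schwarz. Equality holds on the ray through $U_b$, and $U_b$ is critical on this ray, so it is a minimizer.

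The other forms do not involve the middle term. Their signatures are therefore unchanged if we multiply $U_b$ on the right by an orthogonal matrix, which brings it to the form $\sqrt{\kappa(e_b)}(I,0)$. By \eqref{eq:trace}, these signatures depend only on $e$. This remains true when the columns of $\delta$ outside $J$ are set to zero. Finally, a block with $e_b>0$ has $\dim V_b<K_b$ and $\tr E_b>0$. Hence $V_0\ne0$, and the form in $\delta_{0b}$ takes a negative value. This proves the claim.

\textbf{Part 2. All limit points are critical.}
Let $\Omega$ be the limit set of $U(t)$. It is compact and connected, and $\loss$ is constant on it. While $e_k$ is bounded below, \eqref{eq:diss} gives $-\dot\loss\gtrsim|(UE)_k|^2$. As $U(t)$ is Lipschitz, every $U\in\Omega$ satisfies \eqref{eq:crit} for each $k$ with $e_k>0$.

Next we show that $\Omega$ contains a critical point. By \eqref{eq:diss} and \eqref{eq:apriori}, $\int_0^T|(UE)_k-\beta_ku_k|^2=o(T)$. Fix $R\ge s_k(0)+1$. On the times with $s_k\le R$, the function $\beta_k^2$ is integrable. On the remaining times,
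\[
\int_{\{t\le T:\,s_k>R\}}\frac{|w_k|^2}{\sigma_k^2}\beta_k\,dt=\int_R^{\max(R,s_k(T))}(\gamma_k+n_k(s))\,ds\ge0 .
\]
There $|w_k|\asymp\sigma_k$ and $\beta_k\le e_k\lesssim h_k(R)$, with constants independent of $R$. So the integral of $|\beta_k|$ over these times is $O(Th_k(R))$. Letting $R\to\infty$, the time average of $|UE|$ tends to zero, as required.

It remains to show that the critical points form an open subset of $\Omega$. Let $U^*\in\Omega$ be critical, with index set $J$ as in Part 1. Its columns outside $J$ are orthonormal and orthogonal to the others. The columns in $J$ span the spectral subspace of $U^*U^{*\top}$ for $(1+c,\infty)$, where $c>0$ is small. Let $U\in\Omega$ be close to $U^*$, and let $V$ be the corresponding spectral subspace of $UU^\top$. By \eqref{eq:crit}, the columns of $U_J$ lie in $V$. They span $V$, because rank is lower semicontinuous. Hence $V$ is invariant under $U_{J^c}U_{J^c}^\top=UU^\top-U_JU_J^\top$. This operator is small on $V$, while its nonzero eigenvalues are close to $1$. So it vanishes on $V$, and $U_{J^c}$ is orthogonal to $U_J$.

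Consequently $\loss(U)=\loss(U_J)+\loss(U_{J^c})$, and $U_J$ is critical for the loss with $|J|$ columns. There are finitely many critical values, so $\loss(U_J)=\loss(U_J^*)=\loss(U)$. Thus $\loss(U_{J^c})=0$, and $U$ is critical. By connectedness all of $\Omega$ is critical, and $e(t)$ converges.

\textbf{Part 3. Positive limits have measure zero.}
Suppose they do not. By Egorov's theorem there is a compact set $\cB$ of initial values, of positive measure, on which the bounds \eqref{eq:apriori} and the following limits are uniform: $e(t)$ tends to a fixed vector with support $J\ne\emptyset$, $UE\to0$, and $\sigma_k\to\infty$ for $k\notin J$. The variables $(w_k,s_k)$ with $k\in J$ stay bounded.

The $k$-th component of the vector field $\mathcal V$ of \eqref{eq:ode} is $-\mathsf m_k\nabla_{u_k}\loss$, where
\[
\mathsf m_k=\frac14\begin{pmatrix}\Lambda^{1/2}(I-u_ku_k^\top)/\sigma_k\\ u_k^\top/\sigma_k^2\end{pmatrix}=\frac14\diag\big(I,2/|h_k'|\big)(Du_k)^\top
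\]
and $Du_k$ is the derivative of $u_k$ in $(w_k,s_k)$. The derivatives of $\mathsf m_k$ and $u_k$ are bounded in a fixed neighborhood of our trajectories. For $k\notin J$, both $\mathsf m_k$ and $Du_k$ tend to zero. For $k\in J$, the map $Du_k$ is surjective in the limit, since $|u_k|<1$. Hence every limit point of $D\mathcal V$ vanishes outside the $J$-coordinates. On these, it is a positive definite matrix times $-(DU_J)^\top(\Hess_J\loss)DU_J$. By Part 1, its spectrum is real with exactly $r$ positive eigenvalues.

Let $Z_j$ be the time-$j$ flow map and $\Phi_j=\exp D\mathcal V(Z_j)$. Since $\mathcal V(Z_j)\to0$ uniformly and $D\mathcal V$ is Lipschitz, Gr\"onwall's inequality gives the hypotheses of Lemma \ref{lem:avoid}, with $\cK$ the set of limit points of the $\Phi_j$. So $\cB$ is null, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $q(0)$ as in Lemma \ref{lem:profile}, and consider a solution of \eqref{eq:ode} with $\loss\to0$.

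\textbf{Part 1. Decorrelation.}
Let $\chi=|C^o|$. Differentiating $C_{kl}=w_k^\top\Lambda w_l/(\sigma_k\sigma_l)$ gives
\[
\chi\dot\chi=-\tfrac2\lambda\langle\Lambda WA^o,\Lambda WA\rangle+O\big(\chi^2\max_k|\dot\sigma_k|/\sigma_k\big).
\]
We have $\Lambda WA^o=-\lambda\Lambda^{1/2}UC^o\diag(\sigma_k^{-1})$ and $U^\top U\to I$, so $\chi/\sigma_{\max}\lesssim|\Lambda WA^o|\lesssim\chi/\sigma_{\min}$. Moreover $|\Lambda W(A-A^o)|\lesssim\loss/\sigma_{\min}$ and $|\dot\sigma_k|/\sigma_k\lesssim\sqrt\loss/\sigma_k^2$. Hence, for almost all large $t$,
\begin{equation}\label{eq:chi}
\dot\chi\le-c\chi/\sigma_{\max}^2+O(\loss/\sigma_{\min}^2).
\end{equation}
This inequality uses only $\loss\to0$.

By \eqref{eq:apriori} and Lemma \ref{lem:profile}(c), $\sigma_k=t^{o(1)}$. So \eqref{eq:diss} gives $-\dot\loss\gtrsim\sum_k\loss_k^2/\sigma_k^2\ge t^{-o(1)}\loss^2$. Together with \eqref{eq:chi}, this shows
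\begin{equation}\label{eq:rates}
\loss\le t^{-1+o(1)},\qquad\chi\le t^{-1+o(1)} .
\end{equation}

\textbf{Part 2. Synchronization.}
The clock $\tau_k=\int_0^{s_k}1/h_k$ satisfies
\begin{equation}\label{eq:clock}
\dot\tau_k=\sigma_k^{-4}(1-\loss_k/e_k).
\end{equation}
Thus $\tau_k\lesssim t$, and Lemma \ref{lem:profile}(b) gives $h_k\gtrsim1/t$ and $e_k\ge t^{-1-o(1)}$. By \eqref{eq:rates}, $\loss_k/e_k\to0$. Since $\sigma_k^2\asymp|w_k|^2\sim m_1(\tau_k)$, integrating \eqref{eq:clock} gives $\int_0^{\tau_k}m_1^2\asymp t$. Define $\bar\tau(t),\rho(t),\ell(t)$ by
\[
\int_0^{\bar\tau}m_1^2=t,\qquad\rho^2=m_1(\bar\tau),\qquad\ell=\log\rho .
\]
These functions depend only on $q(0)$. The integral is convex in its upper limit, so $\tau_k\asymp\bar\tau$. Lemma \ref{lem:profile}(c) now gives $|w_k|/\rho\to1$. We also note that $\dot{\bar\tau}=\rho^{-4}$, $\bar\tau\ge t\rho^{-4}$ and $0<\dot\ell\le1/(2t)$.

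Define $t_j$ by $\ell(t_j)=j$, and let $\cI_j=[t_j,t_{j+1}]$. Then $t_{j+1}\ge2t_j$, and $\bar\tau(t_j)/\bar\tau(t_{j+1})\to0$ by slow variation. By \eqref{eq:diss}, $\frac d{dt}|w_k|^2\sim2e_k^2$, so $\int_{\cI_j}e_k^2/\rho^2\lesssim1$. As $\chi^2$ is integrable, $\int_{\cI_j}\loss/\rho^2\lesssim1$. Integrating \eqref{eq:chi} then gives $\int_{\cI_j}\chi/\rho^2\lesssim1$. Therefore $X=W/\rho$ satisfies
\begin{equation}\label{eq:var}
\dot X=\Lambda XA-\dot\ell X,\qquad\int_{\cI_j}|\dot X|\,dt\lesssim1 .
\end{equation}

\textbf{Part 3. The limiting flow.}
Let $S_k=X_k^\top\Lambda X_k$. Define a symmetric matrix $Y(X)$ by $Y_{kk}=(|X_k|^2-1)/2$ and $Y_{kl}=X_k^\top\Lambda X_l$. Then $\cM=\{Y=0\}$, and we have shown that $Y(X(t))\to0$.

For $X\in\cM$, the map $\mathcal J(X):A\mapsto DY(X)[\Lambda XA]$ on symmetric matrices is invertible. Indeed, its value has diagonal entries $S_kA_{kk}$ and off-diagonal part $(QA+AQ)^o$, where $Q=X^\top\Lambda^2X\succ0$. If the value is zero, then $A=A^o$ and $\tr(AQA)=0$, so $A=0$. Near $\cM$ we may thus define the smooth maps
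\[
H(X)=\Lambda X\mathcal J(X)^{-1},\qquad F(X)=-X+H(X)DY(X)[X].
\]
They satisfy $DY\,H=I$ and $DY\,F=0$. Eliminating $A$ from \eqref{eq:var} gives the exact equation
\begin{equation}\label{eq:lift}
\dot X=F(X)\dot\ell+H(X)\dot Y .
\end{equation}
On $\cM$ we have $F=\Lambda XA-X$ for a symmetric $A$ with $A_{kk}=1/S_k$. So $F$ is tangent to $\cM$ and differs from $\nabla\Psi=\Lambda X\diag(1/S_k)$ by a normal vector. It is the Riemannian gradient of the function $\Psi$ in \eqref{eq:psi}.

Integrate the last term of \eqref{eq:lift} by parts. By \eqref{eq:var} and $Y\to0$, its integral over any interval of bounded $\ell$-length tends to zero. By Gr\"onwall's inequality, $X$ is an asymptotic pseudotrajectory of $F$ in the time $\ell$.

\textbf{Part 4. Critical points of $\Psi$.}
The map $X\mapsto U=\Lambda^{1/2}X\diag(S_k^{-1/2})$ is a diffeomorphism from $\cM$ to $\{U^\top U=I\}$. It turns $-2\Psi$ into $\sum_k\log\Gamma_{kk}$, where $\Gamma=U^\top\Lambda^{-1}U$. Fix a critical point, and let $g_k$ be the value of $\Gamma_{kk}$ there. The point is also critical for the Brockett function $\mathsf b=\sum_k\Gamma_{kk}/g_k$. This means that $\Lambda^{-1}U=U\Gamma$ and that $\Gamma$ commutes with $\diag(g_k)$. So $\Gamma$ is block diagonal, with blocks given by equal values of $g_k$, and its eigenvalues are among the $1/\mu_i$. Each $g_k$ is an average of such eigenvalues. Hence $\Psi$ has finitely many critical values. The critical set is semi-algebraic and has finitely many components. On each of them, the blocks and their spectra are constant.

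We have
\[
\Hess(-2\Psi)=\Hess\mathsf b-\sum_k(d\Gamma_{kk})^2/g_k^2,\qquad d\Gamma_{kk}[\delta]=2(\Gamma U^\top\delta)_{kk}.
\]
Split the tangent space into $T_1$, the rotations within blocks, and $T_2$, where $U^\top\delta$ has vanishing diagonal blocks. As $\mathsf b$ is invariant under rotations within blocks, $T_1\subset\ker\Hess\mathsf b$. All $d\Gamma_{kk}$ vanish on $T_2$. So $\Hess(-2\Psi)$ is the direct sum of $\Hess\mathsf b$ on $T_2$ and a nonpositive form on $T_1$. It has as many positive eigenvalues as $\Hess\mathsf b$.

To count them, rotate within blocks until column $k$ is an eigenvector of $\Lambda^{-1}$, with eigenvalue $z_k$. Then $\Hess\mathsf b$ is diagonal in the plane rotations. Up to positive factors, its entries are $(z_l-z_k)(1/g_k-1/g_l)$ for two columns, and $z-z_k$ for a column and an unused eigenvalue $z$. We conclude that \emph{the number of negative eigenvalues of $\Hess\Psi$ is constant on each component.}

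Suppose $\Hess\Psi$ has no positive eigenvalue. Then all $d\Gamma_{kk}$ vanish on $T_1$, so $\Gamma$ is diagonal and the columns are eigenvectors. Moreover $z\ge z_k$ for all unused $z$. This says that $\Lambda^{1/2}X\in\cP$. All such points have the same value of $\Psi$, so they are exactly the maximizers. \emph{At every other critical point, $\Hess\Psi$ has a positive eigenvalue.}

By Lemma \ref{lem:apt}, the limit set of $X$ lies in one component of the critical set. If this component consists of maximizers, then $\dist(\hat f,\cP)\to0$, since $(f-\E_\nu f)/\rho=\Lambda^{1/2}X+o(1)$. By Lemma \ref{lem:transfer}, it remains to show that any other component $\mathcal Z$ attracts only a null set of initial values $(W,s)$.

\textbf{Part 5. Comparing two trajectories.}
Suppose this set has positive measure. The map $(W,s)\mapsto(W,\gamma)$ is a diffeomorphism. So we may fix the conserved vector $\gamma$, regard $s$ as a function of $W$, and still have a set of $W(0)$ of positive measure. By Egorov's theorem, there is a compact subset $\cB$ of positive measure on which the preceding bounds and limits are uniform, including $\dist(X,\mathcal Z)\to0$. In particular, the oscillation of $X$ on $\cI_j$ tends to zero, $\eta_k:=\log(\tau_k/\bar\tau)$ is bounded, and for large $t$
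\[
\rho^2\le t^{0.01},\qquad t^{-1.1}\le e_k\le t^{-0.4},\qquad\chi+|\dot X|\le t^{-0.9}.
\]
Take two solutions starting in $\cB$. We mark the second with a prime and write $\Delta$ for differences at equal times $t\in\cI_j$. Let
\[
\sx=\sup_{\cI_j}|\Delta X|,\qquad\sd=\sx+\sup_{\cI_j}|\Delta\eta| .
\]
All $o(\cdot)$ below refer to $j\to\infty$ and are uniform over the pair.

\emph{Norms.} Since $\gamma$ is fixed and $\tau m_k'/m_k\to0$,
\begin{equation}\label{eq:dnorm}
2\Delta Y_{kk}=\Delta m_k(\tau_k)/\rho^2=o(|\Delta\eta_k|).
\end{equation}

\emph{Correlations.} Let $y=Y^o$, $\tilde y_{kl}=y_{kl}/(S_kS_l)$ and $\hat h_k=h_k(s_k)/\rho^2\asymp e_k$. Then $\sigma_k^2/\rho^2=S_k+\hat h_k$, and \eqref{eq:var} gives
\[
\rho^2\dot y=-\lambda(Q\tilde y+\tilde yQ)^o+\mathcal R(X,y,\hat h)-2\rho^2\dot\ell y,
\]
where $\mathcal R$ is smooth and vanishes to second order at $(y,\hat h)=0$. Lemma \ref{lem:profile}(b) gives $|\Delta\log\hat h_k|\le|\Delta\eta_k|$. Hence
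\[
\rho^2\Delta\dot y=-\lambda(Q\widetilde{\Delta y}+\widetilde{\Delta y}Q)^o+O(t^{-0.4}\sd).
\]
Since $Q\succeq cI$ and $X$ is nearly constant on $\cI_j$, the linear part is uniformly dissipative for the squared norm $\sum y_{kl}^2/(S_kS_l)(t_j)$. Using $\rho\asymp\rho(t_j)$, we obtain
\begin{equation}\label{eq:dy}
|\Delta y(t)|\lesssim\exp\big(-c(t-t_j)/\rho(t_j)^2\big)|\Delta X(t_j)|+t^{-0.4}\sd .
\end{equation}
The exponential has time integral $O(t_j^{0.01})$. So \eqref{eq:var}, \eqref{eq:dnorm} and \eqref{eq:dy} imply
\begin{equation}\label{eq:dY}
|\Delta Y|\lesssim|\Delta X(t_j)|+o(\sd),\qquad\Delta Y(t_{j+1})=o(\sd),\qquad\int_{\cI_j}|\Delta Y|\big(\dot\ell+|\dot X|+|\dot X'|\big)dt=o(\sd).
\end{equation}

\emph{Clocks.} By \eqref{eq:clock},
\[
\frac{d\tau_k}{d\bar\tau}=(S_k+\hat h_k)^{-2}\Big(1-e_k-\lambda\sum_{l\ne k}\frac{y_{kl}^2}{\hat h_k(S_l+\hat h_l)}\Big).
\]
The difference of the right-hand sides is $O(\sx+t^{0.2}|\Delta y|)+o(\sd)$. Integrate this using \eqref{eq:dy} and divide by $\bar\tau(t)\ge t^{0.98}$. This gives
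\begin{equation}\label{eq:deta}
|\Delta\eta(t)|\lesssim\frac{\bar\tau(t_j)}{\bar\tau(t)}|\Delta\eta(t_j)|+\sx+o(\sd),\qquad\text{and so}\qquad|\Delta\eta(t_{j+1})|\lesssim\sx+o(\sd).
\end{equation}

\emph{Directions.} Let $\zeta(X)=X-H(X)Y(X)$. By \eqref{eq:lift},
\[
\dot\zeta=F\dot\ell-DH[F]Y\dot\ell-R(X)[\dot Y,Y],
\]
where $R(X)[\dot Y,Y]=DH[H\dot Y]Y$ is bilinear and smooth in $X$. The difference of the last term is
\[
(\Delta R)[\dot Y,Y]+R(X')[\dot Y,\Delta Y]+R(X')[\Delta\dot Y,Y'].
\]
Integrate the third summand by parts. By \eqref{eq:var}, \eqref{eq:dY} and $Y,Y'\to0$, all three integrals are $o(\sd)$. The same holds for the difference of $DH[F]Y\dot\ell$. Thus
\begin{equation}\label{eq:dzeta}
\Delta\zeta(t)=\Delta\zeta(t_j)+\int_{t_j}^t\Delta F\,d\ell+o(\sd),\qquad\Delta X=\Delta\zeta+H\Delta Y+o(\sd).
\end{equation}
Gr\"onwall's inequality and \eqref{eq:deta} now give
\begin{equation}\label{eq:size}
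\sx\lesssim|\Delta X(t_j)|+o(\sd),\qquad\sd\lesssim|\Delta X(t_j)|+|\Delta\eta(t_j)| .
\end{equation}
If both solutions are within $2\delta$ of a point $X^*$ at time $t_j$, we may linearize $F$ and $\zeta$ at $X^*$ in \eqref{eq:dzeta}. Using \eqref{eq:dY} once more,
\begin{equation}\label{eq:step}
\Delta X(t_{j+1})=e^{DF(X^*)}D\zeta(X^*)\Delta X(t_j)+O(\delta\sx)+o(\sd).
\end{equation}

\textbf{Part 6. Avoiding the saddles.}
Choose a decreasing sequence $\epsilon_j\to0$ such that $\epsilon_j^2$ dominates all $o(1)$ factors in Part 5. Let $Z_j$ be the matrix with columns $e^{\epsilon_j\eta_k}X_k$ at time $t_j$. Since $\eta_k$ is an increasing function of $|w_k|$, the map $W(0)\mapsto Z_j$ is a diffeomorphism near $\cB$. For the same reason $\Delta\eta_k$ and $\Delta|X_k|$ have the same sign, which gives
\[
|\Delta X(t_j)|+\epsilon_j|\Delta\eta(t_j)|\lesssim|\Delta Z_j| .
\]
By \eqref{eq:size}, every $o(\sd)$ term is therefore $O(\epsilon_j|\Delta Z_j|)$, and $\sx\lesssim|\Delta Z_j|$.

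Let $\Pi(X)$ act on column $k$ by $I-X_kX_k^\top$. Since $X_k$ is $|X_k|$ times the normalized $k$-th column of $Z_j$, \eqref{eq:dnorm} gives $\Delta X(t_j)=\Pi(X^*)\Delta Z_j+(O(\delta)+o(1))|\Delta Z_j|$. By \eqref{eq:deta}, $\Delta Z_{j+1}=\Delta X(t_{j+1})+O(\epsilon_j|\Delta Z_j|)$. Hence \eqref{eq:step} becomes
\[
\Delta Z_{j+1}=\Phi(X^*)\Delta Z_j+(O(\delta)+o(1))|\Delta Z_j|,\qquad\Phi=e^{DF}D\zeta\,\Pi .
\]
As $Z_j-X(t_j)\to0$, hypotheses (a) and (b) of Lemma \ref{lem:avoid} hold with $\Phi_j=\Phi(X(t_j))$ and $\cK=\Phi(\mathcal Z)$.

At a point of $\mathcal Z$, the map $D\zeta\,\Pi=(I-H\,DY)\Pi$ is a projection onto the tangent space of $\cM$, on which $DF$ acts as $\Hess\Psi$. So the nonzero eigenvalues of $\Phi$ are those of $\exp\Hess\Psi$. By Part 4, the number $r$ of eigenvalues that are at least $1$ is constant on $\mathcal Z$, and their product exceeds $1$. The others lie in $[0,1)$. Lemma \ref{lem:avoid} shows that $\cB$ is null, a contradiction.

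Finally, if $\mu_1,\dots,\mu_K$ are simple, then $\cP$ is finite, and the continuous curve $\hat f(t)$ converges to one of its points. \qed

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}

The tuples in the statement form a compact set of zero loss, and $\loss(t)$ is non-increasing. So we may assume $\loss\to0$. By Lemma \ref{lem:profile}(a) and conservation, $W$ and all $\sigma_k$ are bounded. Integrating \eqref{eq:chi} gives $\int^T\chi\lesssim1+\int^T\loss$. By \eqref{eq:diss}, $\frac d{dt}|W|^2=2\sum_ke_k^2-o(\loss)$. Since $\chi\to0$, integrating from a sufficiently large time yields
\[
\int^T\loss=\int^T\Big(\sum_ke_k^2+\lambda\chi^2\Big)\le O(1)+\frac12\int^T\loss .
\]
So $\loss$, $\chi$ and $|A|$ are integrable. In the basis $(\varphi_j)$, the last row $v$ of $W$ solves $\dot v=\mu_{N-1}vA$. Hence $|v(t)|\ge|v(0)|\exp(-\mu_{N-1}\int_0^\infty|A|)$, which is almost surely positive. The component of the standardized outputs along $\varphi_{N-1}$ thus stays bounded away from zero. \qed

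\section{PROOFS FROM SECTION \ref{sec:impl}}

\subsection{Proof of Theorem \ref{thm:examples}}\label{app:examples}

\textbf{Part 1. Operator inequalities.}
The operator $T_m$ with kernel $(x^\top x')^m$ satisfies $0\preceq T_m\preceq I$. So $\Sigma\preceq\Theta$, and by Cauchy--Schwarz
\[
\langle u,\Theta v\rangle^2\le\Big(\sum_m(m+1)^2a_m\Big)\|u\|^2\langle v,\Sigma v\rangle .
\]
The sum is finite if $\phi,\phi',\phi''$ are bounded, and then $c\Theta^2\preceq\Sigma$. This holds for any group and any data.

\textbf{Part 2. Fourier blocks.}
For generic data, $L^2(\nu)=L^2([N]\times\mathbb T^r)$. Each $T_m$ splits into $N\times N$ blocks indexed by $\xi\in\mathbb Z^r$, with entries $N^{-1}\int(x_i^\top gx_j)^me^{-\mathrm i\xi\cdot g}dg$. For $i\ne j$, the entry is $O(e^{-cm})$ and vanishes unless $m\gtrsim|\xi|$. So the off-diagonal entries of the blocks $\Sigma(\xi)$ and $\Theta(\xi)$ are $O(e^{-c|\xi|})$.

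For $i=j$, the integral is the probability $P_m(\xi)$ that a random walk is at $\xi$ after $m$ steps, where the step distribution is the power spectrum of $x_i$. This walk has bounded symmetric steps, and is irreducible and aperiodic. The local limit theorem \citep[Theorem 2.3.11]{lawler} states that, for $|\xi|\le cm$,
\[
P_m(\xi)\asymp m^{-r/2}\exp\Big(-\frac{|\xi|_i^2}{2m}+O\Big(\frac{|\xi|^3}{m^2}\Big)\Big),
\]
where $|\cdot|_i$ is the norm given by the inverse step covariance. For all $m$, Hoeffding's inequality gives $P_m(\xi)\lesssim e^{-c|\xi|^2/m}$. For fixed $\xi$ and large $m$, the block of $T_m$ is thus diagonally dominant. Since infinitely many $a_m$ are positive, every $\Sigma(\xi)$ is positive definite.

We will see that the diagonal entries of $\Sigma(\xi)$ and $\Theta(\xi)$ are $e^{-o(|\xi|)}$. Each block therefore lies between $1-o(1)$ and $1+o(1)$ times its diagonal in the semi-definite order, as $|\xi|\to\infty$. Consequently,
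\begin{equation}\label{eq:N}
\cN(\epsilon)=(1+o(1))\sum_{i,\xi}\frac{\Sigma_{ii}(\xi)}{\Theta_{ii}(\xi)+\epsilon}+O(1).
\end{equation}

\textbf{Part 3. Tanh.}
Here $a_m=0$ for even $m$. From $\tanh u=\int_0^\infty\sin(\omega u)/\sinh(\pi\omega/2)\,d\omega$ and Laplace's method, for odd $m$,
\[
\sqrt{a_m}=\frac1{\sqrt{m!}}\int_0^\infty\frac{\omega^me^{-\omega^2/2}}{\sinh(\pi\omega/2)}d\omega=\exp\Big(-\frac\pi2\sqrt m+O(\log m)\Big).
\]
The sums $\sum_ma_mP_m(\xi)$ and $\sum_m(m+1)a_mP_m(\xi)$ are thus governed by the minimum of $\pi\sqrt m+|\xi|_i^2/(2m)$, and they concentrate on $m\asymp|\xi|^{4/3}$. For a constant $c_0>0$, we obtain
\[
\log\Theta_{ii}(\xi)\sim-c_0|\xi|_i^{2/3},\qquad\Sigma_{ii}(\xi)/\Theta_{ii}(\xi)\asymp|\xi|^{-4/3}.
\]
For $r=1$ the ratios are summable, so $\cN$ is bounded. For $r\ge2$, define $R$ by $c_0R^{2/3}=\log1/\epsilon$, and fix a small $\delta>0$. Terms of \eqref{eq:N} with $|\xi|_i\le(1-\delta)R$ equal $(1+o(1))\Sigma_{ii}/\Theta_{ii}$, for both $\epsilon$ and $\epsilon/2$. Their sum is of order $R^{r-4/3}$. Terms with $|\xi|_i\ge(1+\delta)R$ sum to $o(1)$, and the rest contribute $O(\delta R^{r-4/3})$. This proves the growth rate and, as $\delta$ is arbitrary, slow variation.

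\textbf{Part 4. ReLU.}
Here $a_m\asymp m^{-5/2}$ for even $m\ge2$, and $a_m=0$ for odd $m\ge3$. Hence $\Theta_{ii}(\xi)\asymp|\xi|^{-r-1}$ and $\Sigma_{ii}(\xi)\asymp|\xi|^{-r-3}$. This gives $c\Theta^2\preceq\Sigma$ block by block. For $r=1$, the sum in \eqref{eq:N} is bounded. For $r=2$, it is of order $\sum_{1\le|\xi|\le\epsilon^{-1/3}}|\xi|^{-2}\asymp\log1/\epsilon$. Halving $\epsilon$ changes it by at most a constant times $1+\sum_{\xi\ne0}|\xi|^{-2}\min(\epsilon|\xi|^3,\epsilon^{-1}|\xi|^{-3})=O(1)$. \qed

\subsection{Proofs of Corollaries \ref{cor:width} and \ref{cor:test}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:width}]
Fix $T$. Let $f^M$ be the network, and let $\tilde f^M$ solve the differential equation in \eqref{eq:flow} from $f^M(0)$. By the central limit theorem in $L^2(\nu)^K$ and continuous dependence on initial values, $\tilde f^M$ converges in law to the kernel flow, uniformly on $[0,T]$. With probability close to one, its standard deviations therefore exceed a small constant $2c$. The first two derivatives of $\loss$ are bounded where all $\sigma_k\ge c$. So while $\|f^M-\tilde f^M\|\le c$, we have $|\dot b_m|\lesssim M^{-1/2}$ and $|\dot v_m|\lesssim|b_m|M^{-1/2}$. The empirical NTK
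\[
\frac1M\sum_m\Big(\phi(v_m^\top x)\phi(v_m^\top x')I+b_mb_m^\top\phi'(v_m^\top x)\phi'(v_m^\top x')\,x^\top x'\Big)
\]
then changes by $O\big(M^{-3/2}\sum_m(1+|b_m(0)|)^3\big)$, which is $O(M^{-1/2})$ in probability. Its initial Hilbert--Schmidt distance to $\Theta I$ is of the same order. By Gr\"onwall's inequality, $\sup_{t\le T}\|f^M-\tilde f^M\|\to0$ in probability.

By Theorems \ref{thm:loss} and \ref{thm:main}, we can choose $T_0$ such that, with probability close to one, the kernel flow has $\dist(\hat f,\cP)<\epsilon/2$ and $\|f(t)-f(0)\|$ as large as we like for all $t\ge T_0$. Since $\loss(T_0)>0$, for small $\delta$ and then large $T$ we have $\loss(T_0)>2\delta$ and $\loss(T)<\delta/2$ with probability close to one. For large $M$, the network then stops in $[T_0,T]$. Finally, its Jacobian is bounded on the segment from $\theta(0)$ to $\theta(T_\delta)$, by a constant independent of $\delta$ once $M$ is large. So $|\theta(T_\delta)-\theta(0)|\gtrsim\|f^M(T_\delta)-f^M(0)\|$.
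\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Let $\mathcal H$ be the closure of $\{\Theta a:\E_\nu a=0\}$ in the RKHS of $\Theta$ on the sphere. The function $f_k(t)-f_k(0)$ lies in $\mathcal H$. Since $(1-e^{-v})^2\le1-e^{-2v}$ for $v\ge0$, its squared norm for large $t$ is at most $|w_k(t)-w_k(0)|^2+n_k(s_k)\lesssim\rho^2$. Closed balls of $\mathcal H$ are compact in the uniform norm. An element of $\mathcal H$ that is constant $\nu$-almost everywhere is orthogonal to every $\Theta a$ above, and hence is zero. So on a closed ball, the centered restriction to $L^2(\nu)$ is a homeomorphism onto its image. As $f(0)/\rho\to0$ uniformly, the claim follows.
\end{proof}

\section{TECHNICAL RESULTS}

\subsection{Limit sets}

A curve $X(\ell)$ is an \emph{asymptotic pseudotrajectory} of a flow $\psi$ if $\sup_{0\le u\le T}|X(\ell+u)-\psi_u(X(\ell))|\to0$ for every $T$. The following combines Theorem 5.7 and Proposition 6.4 of \citet{benaim}.

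\begin{lemma}\label{lem:apt}\textbf{(Limit set theorem)}
Suppose an asymptotic pseudotrajectory approaches a compact invariant manifold, on which the flow is the gradient flow of a smooth function with finitely many critical values. Then its limit set is a connected set of critical points.
\end{lemma}

\subsection{A volume argument}

\begin{lemma}\label{lem:avoid}\textbf{(Expanding trajectories form a null set)}
Let $\cK$ be a compact set of $n\times n$ matrices and $1\le r\le n$. Suppose the eigenvalues of each matrix in $\cK$, ordered by decreasing modulus, satisfy $|z_r|>|z_{r+1}|$ and $|z_1\cdots z_r|>1$, where $z_{n+1}=0$. Let $\cB\subset\R^n$ be compact. For large $j$, let $Z_j$ be a diffeomorphism from a neighborhood of $\cB$ to an open subset of $\R^n$, and let $\Phi_j:\cB\to\R^{n\times n}$ be continuous. Assume:
\begin{enumerate}
\item[(a)] $Z_{j+1}-Z_j$, $\Phi_{j+1}-\Phi_j$ and $\dist(\Phi_j,\cK)$ tend to zero uniformly on $\cB$.
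\item[(b)] For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all large $j$. If $a,b,b'\in\cB$ and $Z_j(b),Z_j(b')$ are within $\delta$ of $Z_j(a)$, then $\Delta_j=Z_j(b)-Z_j(b')$ satisfies $|\Delta_{j+1}-\Phi_j(a)\Delta_j|\le\epsilon|\Delta_j|$.
\end{enumerate}
Then $\cB$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
The spectral conditions are open, so we may enlarge $\cK$ and assume $\Phi_j\in\cK$. The spectral projection $\pi$ onto the leading $r$ eigenvalues is continuous on $\cK$. Hypotheses (a) and (b) are preserved if we replace $(Z_j,\Phi_j)$ by $(Z_{mj},\Phi_{mj}^m)$. By Gelfand's formula and compactness, for large $m$ this arranges that every $\Phi\in\cK$ satisfies
\[
\|\Phi(I-\pi)\|\,|v|\le\tfrac12|\Phi v|\quad\text{for }v\in\operatorname{ran}\pi,\qquad\big|\det\Phi|_{\operatorname{ran}\pi}\big|\ge2^{r+1}3^n .
\]
Take $\epsilon$ small, $\delta$ as in (b), and $j_0$ large. By splitting $\cB$ into finitely many pieces, we may assume that $\pi(\Phi_{j_0})$ is close to a fixed projection $\pi_*$. By Fubini's theorem, it suffices to show that $Z_{j_0}(\cB)$ meets each affine plane parallel to $\operatorname{ran}\pi_*$ in a set of zero $r$-dimensional Hausdorff measure $\mathcal H^r$. Fix such a plane.

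Tile $\R^n$ with cubes of diameter $\delta$. By (a), $Z_{j+1}$ lies in the same cube as $Z_j$ or in an adjacent one. So there are $O(3^{nL})$ possible sequences of cubes for $j_0\le j\le j_0+L$. Let $\mathcal E$ be the set of points of $\cB$ that $Z_{j_0}$ maps to our plane and that follow one given sequence. Pick $a\in\mathcal E$, and write $\Phi_j=\Phi_j(a)$ and $\pi_j=\pi(\Phi_j)$.

For two points of $\mathcal E$, we claim that $|(I-\pi_j)\Delta_j|\le|\pi_j\Delta_j|$. This holds at $j_0$. If it holds at $j$, then $v=\Phi_j\pi_j\Delta_j$ satisfies $|v|\gtrsim|\Delta_j|$, and (a) and (b) give
\[
|\pi_{j+1}\Delta_{j+1}-v|\le\tfrac14|v|,\qquad|(I-\pi_{j+1})\Delta_{j+1}|\le\tfrac34|v| .
\]
This proves the claim. It also shows that $\pi_{j+1}Z_{j+1}(b)\mapsto\Phi_j\pi_jZ_j(b)$ is well defined and $2$-Lipschitz for $b\in\mathcal E$. Hence
\[
2^{r+1}3^n\,\mathcal H^r(\pi_jZ_j(\mathcal E))\le2^r\,\mathcal H^r(\pi_{j+1}Z_{j+1}(\mathcal E)).
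\]
The last of these sets has bounded diameter in an $r$-dimensional subspace, and $\pi_{j_0}$ is bi-Lipschitz on our plane. So $\mathcal H^r(Z_{j_0}(\mathcal E))\lesssim(2\cdot3^n)^{-L}$. Summing over the sequences of cubes gives $O(2^{-L})$, and we let $L\to\infty$.
\end{proof}

\end{document}
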